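\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\title{An admittance approach to the exact control\\ of opinion spreading on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nonlinear opinion model on a rooted tree with at most $D$
generations, controlled at the leaves. The interaction weights are arbitrary
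between two fixed positive bounds, and the nonlinear term acting on an agent is
bounded by $M/D^2$ times the size of its opinion. We prove that consensus is
reached exactly in time $D^2T$, for every $T>0$. For bounded initial opinions,
the cost per controlled agent is bounded independently of $D$, of the number of
agents and of the branching. This extends a theorem of Ruiz-Balet and Zuazua on
approximate consensus for the uniform chain. Cycles are allowed if both ends of
every edge outside a spanning forest are also controlled, at an extra cost of
order $D$ per such edge.
\end{abstract}

\section{Introduction}

We study how a population can be led to consensus by influencing some of its
members, and how the required effort depends on the social network.

The $N$ agents are the vertices of a finite graph $\Gamma=(X,E)$, and
$y_x\in\R$ is the opinion of agent $x$. Neighbours attract each other through
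the diffusion matrix
\begin{equation}\label{eq:A}
 (\A y)_x=\sum_{z\sim x}w_{xz}(y_z-y_x),\qquad
 \Lambda^{-1}\le w_{xz}=w_{zx}\le\Lambda .
\end{equation}
Opinions also evolve through a locally Lipschitz map $G:\R^X\to\R^X$ with
\begin{equation}\label{eq:G}
 |G_x(y)|\le M|y_x|\qquad(x\in X,\ y\in\R^X).
\end{equation}
For instance, each agent may apply to its own opinion an $M$-Lipschitz function
vanishing at $0$. Given a set $S\subset X$ of controlled agents and an integer
$D\ge1$, the system is
\begin{equation}\label{eq:sys}
 y_t=\A y+\frac{G(y)}{D^2}+v,\qquad y(0)=y^0,\qquad v_x=0\ \text{ for }x\notin S,
\end{equation}
and the target is the consensus $y=0$. We write $|y|_\infty=\max_x|y_x|$ and
$|y|_2^2=\frac1N\sum_xy_x^2$.

Ruiz-Balet and Zuazua \cite{RZ} treated the \emph{uniform chain}, that is, the
path $1,\dots,N$ with all weights equal to $1/3$, with $S=\{1,N\}$ and $D=N$.
For large $N$ they obtained uniformly bounded controls that reduce the state by
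a factor of order $e^{-cN}$ in time $N^2T$. They asked whether one can treat
more general, possibly heterogeneous, networks, remove the remainder, and allow
superlinear nonlinearities. Our subject is the first question. For the networks
that we treat, the method also gives exact consensus and allows some superlinear
growth.

In a rooted tree, a \emph{leaf} is a vertex without children.

\begin{definition}
The set $S$ is \emph{$D$-admissible} if $\Gamma$ has a spanning forest $\F$,
with a root chosen in each of its trees, such that
\begin{enumerate}
\item[(i)] every leaf of $\F$ belongs to $S$;
\item[(ii)] every edge of $\Gamma$ outside $\F$ has both ends in $S$;
\item[(iii)] every path of $\F$ from a root to a leaf has at most $D$ vertices.
\end{enumerate}
We denote by $d_x$ the number of edges at $x$ that are outside $\F$.
\end{definition}

When $\Gamma$ is a rooted tree controlled at its leaves, we take $\F=\Gamma$,
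so that $d_x=0$ for all $x$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A} and \eqref{eq:G}, and let $S$ be $D$-admissible. For every
$T>0$ and $y^0\in\R^X$ there is a control $v$ such that the solution of
\eqref{eq:sys} satisfies
\[
 y(D^2T)=0,\qquad
 \|v_x\|_{L^2(0,D^2T)}\le K(1+Dd_x)|y^0|_\infty\quad(x\in S),\qquad
 \max_t|y(t)|_\infty\le K|y^0|_\infty ,
\]
where
\begin{equation}\label{eq:K}
 K=\exp\big\{C\big(1+T^{-3}+M^{3/4}\big)\big\}
\end{equation}
and $C$ depends only on $\Lambda$.
\end{theorem}

With the scaling and the norm of the data used in \cite{RZ}, this gives the
following statement.

\begin{corollary}\label{cor:N}
Assume \eqref{eq:A} and \eqref{eq:G}. Let $\Gamma$ be a tree with $N\ge2$
vertices, let $S$ contain all vertices of degree one except possibly one, and
let $D=N$. For every $T>0$ and $y^0$ there is a control with $y(N^2T)=0$ and
$\max_x\|v_x\|_{L^2(0,N^2T)}\le K|y^0|_2$, with $K$ of the form \eqref{eq:K}.
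\end{corollary}

\begin{corollary}\label{cor:super}
In Theorem~\ref{thm:main}, replace \eqref{eq:G} by
$|G_x(y)|\le M|y_x|\log^p(e+|y|_\infty)$ with $0\le p<4/3$. Then the conclusion
holds for $|y^0|_\infty\le R$, for any $R>0$, with a constant $K$ that depends
only on $\Lambda,T,M,p,R$.
\end{corollary}

\begin{remark}\label{rem:main}
We comment on the scope of these results.
\begin{itemize}
\item Neither $N$ nor the degrees appear in $K$, and the weights may oscillate
arbitrarily from one edge to the next.

\item The scale is set by the depth of the network. On a tree of depth
$O(\log N)$, the horizon $N^2T$ of \cite{RZ} becomes $T\log^2N$, and the
nonlinearity may have size $\log^{-2}N$ instead of $N^{-2}$. On trees of bounded
depth no rescaling is needed. In general $D^2$ cannot be replaced by $o(D^2)$,
either in the horizon or in the nonlinearity (Proposition~\ref{prop:scale}).

\item Every connected network with $N\ge2$ has a
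$(1+\operatorname{diam}\Gamma)$-admissible set. It consists of the vertices of
degree one and the ends of the $|E|-N+1$ edges outside a breadth-first spanning
tree. This is useful when there are few cycles. For square lattices and dense
graphs, admissible sets contain a positive fraction of the agents.

\item Admissibility is necessary if controllability is to survive subdivision
of the edges (Proposition~\ref{prop:geom}). The factor $D$ in front of $d_x$ is
needed already for a ring (Section~\ref{sec:ring}).

\item The cost is measured agent by agent. The resulting bound for
$\sum_x\|v_x\|^2$ carries a factor $|S|$.

\item On the uniform chain, Corollary~\ref{cor:N} gives exact consensus for all
$N\ge2$ with one control. As $T\to0$, our constant is worse than the constant
$e^{C/T}$ of \cite{RZ}. In the setting of that paper the latter can be kept: use
its control on the first half of the horizon and Corollary~\ref{cor:N} on the
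second. The additional cost is $O(e^{-cN})|y^0|_2$ as $N\to\infty$, for fixed
$T$ and $M$.

\item For $p>1$, Corollary~\ref{cor:super} includes systems that blow up when
left uncontrolled. We do not claim that $4/3$ is optimal. For the heat equation
on a domain, \cite{FCZ} covers $p<3/2$, and the preprint \cite{super} goes
further.
\end{itemize}
\end{remark}

The closest earlier work is \cite{RZ}, together with its linear predecessor
\cite{BKZ}. Exact and uniform results for linear one-dimensional schemes with
time-independent coefficients are obtained by spectral methods \cite{ABM}. For
time-dependent potentials and nonlinear terms, the usual tool is the discrete
Carleman estimate of Boyer and Le Rousseau \cite{BLR}. This estimate and recent
developments such as \cite{BJW,LW} concern Euclidean meshes and lattices, and
leave a remainder at the final time. On general discrete graphs, M\"unch,
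Seifert, Stollmann and Tautenhahn \cite{MSST} prove approximate controllability
of the linear equation in large time, and show that exact controllability can
fail. Zero forcing sets give a qualitative controllability criterion for linear
networks \cite{TD}. We know of no earlier cost estimate for exact nonlinear
control that is uniform over all trees.

Our proof adapts several classical ideas. The recursion for admittances and the
elimination from the leaves come from the theory of branched cables
\cite{Rall,Hines}. Integrating a first-order factor in a direction that depends
on the frequency is a standard way to prove Carleman estimates (see, for
example, \cite{LRL}). The iteration over shrinking time intervals is in the
spirit of Lebeau and Robbiano \cite{LR}, and the fixed point argument follows
\cite{FCZ}. The new ingredient is a weight built from the admittances of the
tree itself, evaluated at a frequency that increases with the generation. With
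this weight, losses do not accumulate over the branching points or over the
jumps of the coefficients.

The remaining sections are organized in this way.
\begin{itemize}
\item Section~\ref{sec:prelim} recalls known results and one fact about
Stieltjes functions.
\item Section~\ref{sec:sharp} shows the role of the scaling and of the geometric
condition.
\item Section~\ref{sec:proof} contains the proofs of Theorem~\ref{thm:main} and
its corollaries.
\item Section~\ref{sec:concl} lists open questions.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

The first two subsections serve for comparison. Only the third is used in
Section~\ref{sec:proof}.

\subsection{Continuous networks}

On a metric tree it is classical to control from all exterior vertices but one
\cite{DZ}. Apraiz and B\'arcena-Petisco \cite{ABP} proved null controllability
of parabolic equations on metric graphs with cycles. Ammari, Duca, Joly and Le
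Balc'h \cite[Theorem 1.2]{ADJL} showed that their hypothesis is equivalent to
the following one: the uncontrolled edges form a forest, each tree of which
contains at most one exterior vertex. Admissibility is a discrete analogue of
this condition. These results concern a fixed graph, and their constants depend
on it.

\subsection{The uniform chain}

\begin{theorem}[{\cite[Theorem 1]{RZ}}]
Consider \eqref{eq:sys} on the uniform chain with $S=\{1,N\}$, $D=N$ and
$G_x(y)=g(y_x)$, where $g$ is globally Lipschitz and $|g(s)|\le M|s|$. For $T>0$
and $N$ large enough, every $y^0$ admits a control with
\[
 \|v\|_{L^2(0,N^2T)}\le K_0|y^0|_2,\qquad |y(N^2T)|_2\le K_0e^{-cN}|y^0|_2,
\]
where $K_0=\exp\{C(1+T^{-1}+T+TM+M^{2/3})\}$ and $c,C>0$ do not depend on $N$.
\end{theorem}

\subsection{Stieltjes functions}

A \emph{Stieltjes function} has the form
\[
 \phi(\zeta)=a+\int_{[0,\infty)}\frac{d\sigma(t)}{\zeta+t},\qquad
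 a\ge0,\quad\sigma\ge0,\quad\int\frac{d\sigma(t)}{1+t}<\infty .
\]
A \emph{complete Bernstein function} has the form $\zeta\phi(\zeta)$ with $\phi$
as above. Both classes are convex cones of functions holomorphic on
$\mathbb C\setminus(-\infty,0]$, and both contain the nonnegative constants.
Complete Bernstein functions are nondecreasing and concave on $(0,\infty)$.
They include $\zeta$ and $\sqrt\zeta$.

\begin{theorem}[{\cite[Theorem 7.3]{SSV}}]\label{thm:SSV}
A function $F\not\equiv0$ is a complete Bernstein function if and only if $1/F$
is a Stieltjes function.
\end{theorem}

\section{The role of the scaling and of the geometry}\label{sec:sharp}

The arguments of this section are discrete versions of familiar ones. They show
which features of Theorem~\ref{thm:main} cannot be changed.

\subsection{The scaling factor $D^2$}

\begin{proposition}\label{prop:scale}
Consider the uniform chain with $S=\{N\}$, $D=N$, $G(y)=My$ and
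$y^0=(1,\dots,1)$. If $y(N^2T)=0$, then for every positive $M'\ge M$,
\[
 \|v_N\|_{L^2(0,N^2T)}\ge e^{-(M'-M)T}\sqrt{2M'}\;3^{n},\qquad
 n=\min\{N-1,\lfloor\sqrt{M'}/3\rfloor\}.
\]
\end{proposition}

\begin{proof}
Multiplying $y$ and $v$ by $e^{(M'-M)t/N^2}$ reduces the claim to $M'=M$. Put
$\mu=M/N^2$ and $\Phi(\zeta)=\int_0^{N^2T}e^{-\zeta t}v_N(t)\,dt$. The
eigenvalues of $-\A$ are $\lambda_k=\frac43\sin^2\frac{k\pi}{2N}$, $0\le k<N$,
and the eigenvectors $\cos(k\pi(j-\frac12)/N)$ do not vanish at $j=N$. Testing
the equation against them gives $\Phi(\mu)=-N$ and $\Phi(\mu-\lambda_k)=0$ for
$k\ge1$. For $k\le n$ we have $\lambda_k\le\mu/2$. Dividing $\Phi$ by the
Blaschke factors of these zeros, in the Hardy space of the right half-plane,
we get
\[
 N=|\Phi(\mu)|\le\frac{\|v_N\|_{L^2}}{\sqrt{2\mu}}
 \prod_{k=1}^n\frac{\lambda_k}{2\mu-\lambda_k}
 \le\frac{N\|v_N\|_{L^2}}{\sqrt{2M}}\,3^{-n}.\qedhere
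\]
\end{proof}

The choice $M'=M$ shows that the cost is unbounded as $M\to\infty$, whatever the
horizon. The choice $M=0$, $M'=1/T$ shows that it is unbounded as $T\to0$. Both
statements are uniform in $N$.

\subsection{The geometric condition}

Let $\Gamma$ be connected and $S\ne\emptyset$. Let $\Gamma'$ be $\Gamma$ without
the edges that have both ends in $S$. We obtain $\Gamma_n$ from $\Gamma$ by
subdividing every edge of $\Gamma'$. An edge is cut into $n$ edges if one of its
ends is an uncontrolled vertex of degree one, and into $2n+1$ edges otherwise.
All weights are $1/3$, and the new vertices are not controlled.

\begin{proposition}\label{prop:geom}
If $S$ is $D$-admissible in $\Gamma$, then it is $(2n+1)D$-admissible in
$\Gamma_n$. If $S$ is not admissible in $\Gamma$ for any $D$, then on
$\Gamma_n$, with $G=0$, there is $y^0\ne0$ such that
$|y(t)|_2\ge e^{-4t/n^2}|y^0|_2$ for all $t\ge0$ and all controls.
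\end{proposition}

\begin{proof}
The forest $\F$ contains $\Gamma'$, so subdividing $\F$ proves the first claim.

If $\Gamma'$ is a forest and each of its trees has at most one uncontrolled
vertex of degree one, then $S$ is admissible: root each tree at that vertex, or
anywhere if there is none. So in the second case $\Gamma'$ contains a cycle, or
a path joining two uncontrolled vertices of degree one. Such a path has at least
two edges, since $\Gamma$ is connected and $S\neq\emptyset$.

Number the vertices of the subdivided cycle from an original vertex $j=0$, and
put $\phi_j=\sin\frac{2\pi j}{2n+1}$. In the case of a path, number its vertices
$j=-n,\dots,k(2n+1)+n$, and put $\phi_j=\sin\frac{\pi j}{2n+1}$. Extend $\phi$
by zero. It vanishes at all original vertices other than the two ends of the
path. At those ends it satisfies the Neumann condition, because
$\sin\frac{\pi(n+1)}{2n+1}=\sin\frac{\pi n}{2n+1}$. Thus $\phi$ is an
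eigenvector of $-\A$ that vanishes on $S$, with eigenvalue
$\lambda\le\pi^2/(3n^2)$. For $y^0=\phi$ we get
$\langle y(t),\phi\rangle=e^{-\lambda t}\langle\phi,\phi\rangle$ for every
control.
\end{proof}

\subsection{The price of a cycle}\label{sec:ring}

Close the uniform chain into a ring, with $N\ge3$ and $G=0$. The set $S=\{1,N\}$
is $N$-admissible. The eigenvector $\phi_j=\sin(2\pi(j-\frac12)/N)$ has
eigenvalue $O(N^{-2})$, and $\sum\phi_j^2=N/2$, $|\phi_1|=|\phi_N|\le\pi/N$. If
$y^0=\phi$ and $y(N^2T)=0$, testing against $\phi$ gives
\[
 N/2\le\pi e^{CT}\sqrt T\,\big(\|v_1\|_{L^2}+\|v_N\|_{L^2}\big).
\]
Hence the cost is at least of order $D=N$.

\section{Proof of the main result}\label{sec:proof}

The proof has six steps.
\begin{enumerate}
\item We define the admittances of a tree and estimate them.
\item We measure how much the transmission through an edge decreases when the
frequency increases.
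\item We construct weights on the vertices.
\item We invert $\partial_t-\A$ on the whole time axis, up to controls at the
leaves, with a small weighted norm.
\item We add a potential and localize in time.
\item We pass to the nonlinear system and restore the cycles.
\end{enumerate}

All constants depend only on $\Lambda$. In Steps 1--5 the network is a single
tree with root $o$ that satisfies (iii). We write $|x|\le D-1$ for the distance
from $x$ to $o$, and $x^-$ for the parent of $x$. The relation $z\preceq x$
means that $z$ lies on the path from $o$ to $x$, and $z\prec x$ excludes $z=x$.
We put $w_x=w_{xx^-}$, with the convention $w_o=1$, and $r_x=1/w_x$. Sums
$\sum_c$ run over the children of $x$.

\subsection*{Step 1. Admittances}

Starting from the leaves, define
\[
 Y_x(\zeta)=\begin{cases}\zeta+\sqrt\zeta&\text{if $x$ is a leaf},\\
 \zeta+\sum_ch_c(\zeta)Y_c(\zeta)&\text{otherwise},\end{cases}
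 \qquad h_x=\frac{w_x}{w_x+Y_x}.
\]
In circuit language, $Y_x$ is the input admittance of the subtree issued from
$x$ when an infinite cable is attached to each leaf. The control will supply the
current that these fictitious cables draw. Since $h_cY_c=(r_c+1/Y_c)^{-1}$,
Theorem~\ref{thm:SSV} shows by induction that every $Y_x$ is a complete
Bernstein function. For real $\omega\ne0$ set
\[
 b_x(\omega)=|w_x+Y_x(i\omega)|-w_x,\qquad\text{so that}\qquad
 |h_x(i\omega)|=\frac{w_x}{w_x+b_x(\omega)} .
\]
These functions are even in $\omega$.

\begin{lemma}\label{lem:adm}
At $\zeta=i\omega$, $\omega>0$, the following hold for every $x$.
\begin{enumerate}
\item[(a)] $\sum_c|h_c|b_c\le b_x$.
\item[(b)] $C^{-1}(\sqrt\omega+\omega)\le b_x\le|Y_x|\le Cb_x$.
\item[(c)] $|Y_x|$ and $b_x$ are nondecreasing concave functions of $\omega^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:hY}
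 h_xY_x=\frac{Y_x+r_x|Y_x|^2}{1+2r_x\re Y_x+r_x^2|Y_x|^2}.
\end{equation}
By induction $Y_x$ and $h_xY_x$ lie in the first quadrant, and
$\im Y_x\ge\omega$. Clearly $\re Y_x\le b_x\le|Y_x|$.

(a) Sum over $c$ the inequality
$|h_c|b_c=w_c(1-|h_c|)\le w_c(1-\re h_c)=\re(h_cY_c)$.

(b) Let $\ell_x=\re Y_x+\im Y_x$ and $m=\sqrt{\omega/(2\Lambda)}$. At a leaf,
$\ell_x\ge m$. If $\ell_c\ge m$ for a child $c$ of $x$, then \eqref{eq:hY} gives
\[
 \ell_x-\omega\ge\frac{\ell_c+r_c|Y_c|^2}{1+2r_c\ell_c+r_c^2|Y_c|^2}
 \ge\frac{\ell_c}{1+2r_c\ell_c}\ge\frac m{1+2\Lambda m}\ge m-\omega .
\]
So $\ell_x\ge m$ for all $x$, and $|Y_x|^2\ge\omega/(4\Lambda)$.

Next put $Q_x=\re Y_x+r_x|Y_x|^2$. We claim that $\im Y_x\le4\Lambda^2Q_x$. If
this holds for the children of $x$, then by \eqref{eq:hY} each $h_cY_c$ lies in
the sector $\{0\le\im\le4\Lambda^2\re\}$. So does $\sqrt{i\omega}$. Hence,
whether or not $x$ is a leaf,
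\[
 \im Y_x\le4\Lambda^2\re Y_x+\omega\le4\Lambda^2\re Y_x+4\Lambda|Y_x|^2
 \le4\Lambda^2Q_x ,
\]
which proves the claim. It follows that
$|Y_x|(2+r_x|Y_x|)\le(3+8\Lambda^2)Q_x$, and therefore
\[
 b_x=\frac{2\re Y_x+r_x|Y_x|^2}{1+|1+r_xY_x|}\ge\frac{Q_x}{2+r_x|Y_x|}
 \ge\frac{|Y_x|}{3+8\Lambda^2}.
\]
Together with the two lower bounds on $|Y_x|$, this gives (b).

(c) For $w\ge0$, the function $\phi=1/(w+Y_x)$ is a Stieltjes function that
tends to $0$ at $+\infty$. Its measure $\sigma$ has no atom at $0$, because
$\sigma(\{0\})/\omega\le|\phi(i\omega)|\le C/\sqrt\omega$. Taking real parts in
\[
 \frac1{(t+i\omega)(t'-i\omega)}
 =\frac1{t+t'}\Big(\frac1{t+i\omega}+\frac1{t'-i\omega}\Big)
\]
and integrating, we obtain
\[
 |\phi(i\omega)|^2=\iint\frac{2t}{t+t'}\,
 \frac{d\sigma(t)\,d\sigma(t')}{t^2+\omega^2}.
\]
This is a Stieltjes function of $\omega^2$. By Theorem~\ref{thm:SSV},
$|w+Y_x(i\omega)|^2$ is nondecreasing and concave in $\omega^2$, and so is its
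square root. Take $w=0$ and $w=w_x$.
\end{proof}

\subsection*{Step 2. The gain from raising the frequency}

For a base frequency $\theta\ge D^{-2}$ put
\[
 \beta_x=b_x(\theta),\qquad\delta_x=\kappa\,\theta^2\beta_x^{-3},\qquad
 \varepsilon=\varepsilon(\theta)=(D/\theta)^{2/3},
\]
where $\kappa=\kappa(\Lambda)>0$ is fixed in the next lemma. Since $b_x$ is
nonnegative and concave in $\omega^2$,
\begin{equation}\label{eq:triple}
 \beta_x\le b_x(\omega)\le3\beta_x\qquad(\theta\le\omega\le\sqrt3\,\theta).
\end{equation}

\begin{lemma}\label{lem:gain}
For a suitable $\kappa$, we have $\delta_x\le C\min\{1,\sqrt\theta\}$ and
\begin{equation}\label{eq:gain}
 |h_x(i\omega')|\le|h_x(i\omega)|
 \exp\Big(-\delta_x\frac{\omega'^2-\omega^2}{\theta^2}\Big)
 \qquad(0<\omega\le\omega'\le\sqrt3\,\theta).
\end{equation}
Moreover, for any vertices $p_0,\dots,p_n$ with $n\le D$,
\begin{equation}\label{eq:sum}
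 \sum_{j=0}^n\frac1{\beta_{p_j}}
 \exp\Big(-\frac1{2D}\sum_{0<l<j}(j-l)\,\delta_{p_l}\Big)\le C\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:adm}(b) gives
$\theta^2\beta_x^{-3}\le C\min\{\sqrt\theta,1/\theta\}$, hence the bound on
$\delta_x$.

Let $\Omega=C'\min\{\beta_x,\beta_x^2\}$. By Lemma~\ref{lem:adm}(b) we can fix
$C'$ so that $b_x(\Omega)\ge6\beta_x$. Then $\Omega>\sqrt3\,\theta$, by
\eqref{eq:triple} and monotonicity. The function
\[
 F(\omega^2)=-\log|h_x(i\omega)|=\log\big(1+r_xb_x(\omega)\big)
\]
is concave. So its difference quotients on $(0,3\theta^2]$ are at least
\[
 \frac{F(\Omega^2)-F(3\theta^2)}{\Omega^2}
 \ge\frac1{\Omega^2}\log\frac{w_x+6\beta_x}{w_x+3\beta_x}
 \ge\frac{\min\{1,\beta_x\}}{C\min\{\beta_x^2,\beta_x^4\}}\ge\frac1{C\beta_x^3}.
\]
This proves \eqref{eq:gain} with $\kappa=1/C$.

For \eqref{eq:sum}, put $\alpha_j=1/\beta_{p_j}$ and $A_j=\sum_{0<l<j}\alpha_l$.
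We have $\alpha_j\le C/\theta\le C\varepsilon$, since $\theta\ge D^{-2}$. By
H\"older's inequality,
\[
 A_j^3\le\Big(\sum_{0<l<j}(j-l)^{-1/2}\Big)^2\sum_{0<l<j}(j-l)\alpha_l^3
 \le4D\sum_{0<l<j}(j-l)\alpha_l^3 .
\]
So the $j$-th exponential in \eqref{eq:sum} is at most $g(A_j)$, where
$g(a)=\exp(-\kappa a^3/(8\varepsilon^3))$. As $g$ decreases, for $j\ge1$ we have
\[
 \alpha_jg(A_j)\le\int_{A_j}^{A_{j+1}}g+\alpha_j\big(g(A_j)-g(A_{j+1})\big).
\]
The sum is therefore at most $\int_0^\infty g+2\max_j\alpha_j\le C\varepsilon$.
\end{proof}

\subsection*{Step 3. Weights}

Fix $s\ge1$ and take $\theta=s^2/D^2$, so that $\varepsilon=D^2s^{-4/3}$. Each
vertex receives a threshold frequency, which increases with its generation:
\[
 \omega_x=\theta\sqrt{2+|x|/D},\qquad\rho_x=|h_x(i\omega_x)|,\qquad
 \gamma_x=|Y_x(i\omega_x)|.
\]
By Lemma~\ref{lem:adm} and \eqref{eq:triple},
\begin{equation}\label{eq:gamma}
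 \beta_x\le\gamma_x\le Cb_x(\omega_x)\le3C\beta_x .
\end{equation}
In the next lemma, $W_x$ is the size allowed for the opinion at $x$, and $V_x$
is the size allowed for the current.

\begin{lemma}\label{lem:weights}
There are numbers $W_x,V_x$ such that, for all $x$,
\[
 1\le W_x\le e^{Cs},\qquad\beta_xW_x\le V_x\le\gamma_xW_x,
\]
and such that, whenever $x$ is not a leaf,
\[
 V_x=\sum_c\rho_cV_c,\qquad W_c\ge e^{\delta_c}W_x\quad\text{for every child }c.
\]
\end{lemma}

\begin{proof}
Set $W_o=1$ and $V_o=\beta_o$. Suppose that $W_x$ and
$V_x\in[\beta_xW_x,\gamma_xW_x]$ are known and that $x$ is not a leaf. Put
\[
 \Sigma^-=\sum_c\rho_ce^{\delta_c}\beta_c,\qquad
 \Sigma^+=\sum_c\rho_ce^{\delta_c}\gamma_c,\qquad
 U=\max\{W_x,V_x/\Sigma^+\},\qquad W_c=e^{\delta_c}U .
\]
By \eqref{eq:gain}, $\rho_ce^{\delta_c}\le|h_c(i\theta)|$, so
$\Sigma^-\le\beta_x$ by Lemma~\ref{lem:adm}(a). Also $\Sigma^-\le\Sigma^+$. For
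both possible values of $U$ it follows that $U\Sigma^-\le V_x\le U\Sigma^+$.
Hence we can choose $V_c\in[\beta_cW_c,\gamma_cW_c]$ with
$\sum_c\rho_cV_c=V_x$.

It remains to bound the growth of $W$. All children have the same threshold
$\omega_c>\omega_x$, so
\[
 \gamma_x\le|Y_x(i\omega_c)|\le\omega_c+\sum_c\rho_c\gamma_c\le\omega_c+\Sigma^+ .
\]
Any one child gives
$1/\Sigma^+\le r_c+1/\gamma_c\le C(1+\theta^{-1/2})$. Consequently
\[
 U/W_x\le1+\omega_c/\Sigma^+\le1+C(\sqrt\theta+\theta)\le e^{C\sqrt\theta}.
\]
Since $\delta_c\le C\sqrt\theta$, we get $W_c\le e^{Cs/D}W_x$. There are at most
$D$ generations.
\end{proof}

\subsection*{Step 4. A right inverse on the whole time axis}

For $f\in L^2(\R;\R^X)$ let
\[
 \|f\|=\max_x\|f_x\|_{L^2(\R)},\qquad\|f\|_W=\max_x\|f_x\|_{L^2(\R)}/W_x ,
\]
so that $\|f\|_W\le\|f\|\le e^{Cs}\|f\|_W$.

\begin{proposition}\label{prop:inverse}
There is $C_0\ge1$ with the following property. For every $s\ge1$ there is a
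linear map $f\mapsto(y,u)$ from $L^2(\R;\R^X)$ to
$H^1(\R;\R^X)\times L^2(\R;\R^X)$ such that $u$ is supported on the leaves,
$y_t=\A y+f+u$, and
\[
 \|y\|_W\le C_0D^2s^{-4/3}\|f\|_W,\qquad
 \|u\|+\sup_t|y(t)|_\infty\le De^{Cs}\|f\|_W .
\]
\end{proposition}

\begin{proof}
\emph{Construction.} Take the unitary Fourier transform in time. Unless another
argument is shown, $Y_x,h_x$ are evaluated at $i\omega$ and $b_x$ at $\omega$.
Split $\hat f_z=\hat f_z^{\lo}+\hat f_z^{\hi}$, where $\hat f_z^{\lo}$ is the
restriction to $|\omega|\le\omega_z$. The numbers $\pi_c=\rho_cV_c/V_{c^-}$ add
up to one over the children of any vertex that is not a leaf. For $z\preceq x$
put
\[
 H(z,x)=\prod_{z\prec p\preceq x}h_p,\qquad
 \Pi(z,x)=\prod_{z\prec p\preceq x}\pi_p
 =\frac{V_x}{V_z}\prod_{z\prec p\preceq x}\rho_p .
\]
Define $J=J^{\hi}+J^{\lo}$ by
\[
 J_x^{\hi}=\sum_{z\succeq x}H(x,z)\hat f_z^{\hi},\qquad
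 J_x^{\lo}=-\sum_{z\prec x}\frac{\Pi(z,x)}{H(z,x)}\hat f_z^{\lo}.
\]
Thus high frequencies are left to decay towards the root, and low frequencies
are carried to the leaves. If $x$ is not a leaf, then
$\sum_ch_cJ_c^{\hi}=J_x^{\hi}-\hat f_x^{\hi}$ and
$\sum_ch_cJ_c^{\lo}=J_x^{\lo}-\hat f_x^{\lo}$. Hence
\begin{equation}\label{eq:J}
 J_x-\sum_ch_cJ_c=\hat f_x .
\end{equation}
Now define $\hat y$, starting from the root, by
\begin{equation}\label{eq:y}
 Y_o\hat y_o=J_o,\qquad w_x(\hat y_x-\hat y_{x^-})+Y_x\hat y_x=J_x\quad(x\ne o).
\end{equation}
For a child $c$ of $x$ this gives
$w_c(\hat y_x-\hat y_c)=h_cY_c\hat y_x-h_cJ_c$. By \eqref{eq:J} and
\eqref{eq:y}, $(i\omega\hat y-\A\hat y)_x$ equals $\hat f_x$ when $x$ is not a
leaf. At a leaf it equals $\hat f_x+\hat u_x$, where
\begin{equation}\label{eq:u}
 \hat u_x=J_x-\sqrt{i\omega}\,\hat y_x-\hat f_x .
\end{equation}
All multipliers are conjugated when $\omega$ changes sign, so $y$ and $u$ are
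real.

\emph{Two summation rules.} Solving \eqref{eq:y} gives
\[
 \hat y_x=\sum_{q\preceq x}k(q,x)J_q,\qquad k(o,x)=\frac{H(o,x)}{Y_o},\qquad
 k(q,x)=\frac{H(q,x)}{w_q+Y_q}\quad(q\ne o).
\]
We split $\hat y=\hat y^{\hi}+\hat y^{\lo}$ according to the splitting of $J$.
By Lemma~\ref{lem:adm}(c), $|H|$ and $|k|$ are nonincreasing in $|\omega|$. For
$q\ne o$ we have $|k(q,x)|b_q=|H(q,x)|-|H(q^-,x)|$, while
$|k(o,x)|b_o\le|H(o,x)|$. So at every frequency
\begin{equation}\label{eq:tele}
 \sum_{q\preceq x}|k(q,x)|\,b_q\le1 .
\end{equation}
Next, for any numbers $g_z\ge0$, induction from the leaves gives
\begin{equation}\label{eq:avg}
 \sum_{z\succeq q}\Pi(q,z)g_z\le\max_{\text{leaves }l\succeq q}\
 \sum_{q\preceq z\preceq l}g_z .
\end{equation}
This uses only $\pi_c\ge0$ and $\sum_c\pi_c\le1$. From now on $\|f\|_W=1$, so
that $\|f_z\|_{L^2}\le V_z/\beta_z$.

\emph{High frequencies.} For $q\preceq z$ and $|\omega|\ge\omega_z$,
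monotonicity and \eqref{eq:gain} give
\[
 |H(q,z)|\le\prod_{q\prec p\preceq z}|h_p(i\omega_z)|
 \le\Pi(q,z)\frac{V_q}{V_z}
 \exp\Big(-\frac1D\sum_{q\prec p\preceq z}(|z|-|p|)\delta_p\Big).
\]
Use \eqref{eq:avg}, and then \eqref{eq:sum} along a path from $p_0=q$ to a leaf.
This yields
\begin{equation}\label{eq:Jhi}
 \|J_q^{\hi}\|_{L^2}\le C\varepsilon V_q .
\end{equation}
For $q\preceq x$ we have $V_q\le C\beta_qW_x$, and $J_q^{\hi}$ is supported in
$|\omega|\ge\theta$. So \eqref{eq:tele} at the frequency $\theta$ gives
$\|\hat y_x^{\hi}\|_{L^2}\le C\varepsilon W_x$.

\emph{Low frequencies.} Fix $z\prec x$ and $0<|\omega|\le\omega_z$. For
$z\preceq q\preceq x$ put
\[
 e_q=\prod_{z\prec p\preceq q}\frac{\rho_p}{|h_p|}
 =\prod_{z\prec p\preceq q}\frac{w_p+b_p}{w_p+b_p(\omega_p)},\qquad
 \Delta(z,q)=\frac1D\sum_{z\prec p\preceq q}(|p|-|z|)\delta_p .
\]
Then $|\Pi(z,q)/H(z,q)|=e_qV_q/V_z$. The numbers $e_q$ decrease from $e_z=1$,
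and $e_q\le\exp(-\Delta(z,q))$ by \eqref{eq:gain}. Inequality \eqref{eq:sum}
along the path from $p_0=x$ to the root shows that
\begin{equation}\label{eq:up}
 \sum_{z\prec x}\beta_z^{-1}\exp\big(-\tfrac12\Delta(z,x)\big)\le C\varepsilon .
\end{equation}
In particular
\begin{equation}\label{eq:Jlo}
 \|J_x^{\lo}\|_{L^2}\le C\varepsilon V_x .
\end{equation}

Let $m(z,x)$ be the multiplier of $\hat f_z^{\lo}$ in $\hat y_x^{\lo}$. By
\eqref{eq:gamma}, $V_q\le Cb_q(\omega_q)W_q$. The definition of $e_q$ gives
\[
 b_q(\omega_q)e_q=b_qe_q+(w_q+b_q)(e_{q^-}-e_q),
\]
and $(w_q+b_q)|k(q,x)|=|H(q,x)|\le1$. Therefore
\[
 |m(z,x)|\le\frac1{V_z}\sum_{z\prec q\preceq x}|k(q,x)|V_qe_q
 \le\frac C{V_z}\sum_{z\prec q\preceq x}
 W_q\Big[|k(q,x)|b_qe_q+e_{q^-}-e_q\Big].
\]
The bracket is at most
\[
 \sqrt{e_{q^-}}\,\Big[|k(q,x)|b_q+2\big(\sqrt{e_{q^-}}-\sqrt{e_q}\big)\Big],
\]
and by \eqref{eq:tele} these new brackets add up to at most $3$. Moreover,
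Lemma~\ref{lem:weights} and the bound $\delta_q\le C$ give
\[
 W_q\sqrt{e_{q^-}}\le W_x\exp\Big(-\sum_{q\prec p\preceq x}\delta_p
 -\tfrac12\Delta(z,q^-)\Big)\le CW_x\exp\big(-\tfrac12\Delta(z,x)\big).
\]
Hence $|m(z,x)|\le CW_xV_z^{-1}\exp(-\frac12\Delta(z,x))$, uniformly in
$\omega$. By \eqref{eq:up}, $\|\hat y_x^{\lo}\|_{L^2}\le C\varepsilon W_x$. This
proves the bound on $\|y\|_W$.

\emph{The control and the supremum.} Let $\Theta\ge\theta$, and let
$\beta',\delta'$ be the quantities of Step 2 for the base frequency $\Theta$.
For $|\omega|\ge2\Theta$ we have $J=J^{\hi}$ and
$|h_p|\le|h_p(i\Theta)|\exp(-\delta_p')$. By Lemma~\ref{lem:adm}(a), the numbers
$\pi_c'=|h_c(i\Theta)|\beta_c'/\beta_{c^-}'$ satisfy $\sum_c\pi_c'\le1$. With
$\Pi'$ denoting their products,
\[
 |H(q,z)|\le\Pi'(q,z)\frac{\beta_q'}{\beta_z'}
 \exp\Big(-\sum_{q\prec p\preceq z}\delta_p'\Big)\qquad(|\omega|\ge2\Theta).
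\]
By \eqref{eq:avg} and \eqref{eq:sum},
$\|J_q\|_{L^2(|\omega|\ge2\Theta)}\le C\varepsilon(\Theta)\beta_q'\|f\|$. Then
\eqref{eq:tele} at the frequency $\Theta$ gives
\[
 \|\hat y_x\|_{L^2(|\omega|\ge2\Theta)}\le C(D/\Theta)^{2/3}\|f\| .
\]
We use this on the shells $2\Theta\le|\omega|<4\Theta$ with $\Theta=2^j\theta$,
and the bound on $\|y\|_W$ for $|\omega|<2\theta$. Since
$\sqrt\theta\,\varepsilon\le D$, we obtain
\[
 \|\hat y_x\|_{L^1}+\big\||\omega|^{1/2}\hat y_x\big\|_{L^2}
 \le C\sqrt\theta\,\varepsilon\,e^{Cs}\Big(1+\sum_{j\ge0}2^{-j/6}\Big)
 \le CDe^{Cs}.
\]
This bounds $\sup_t|y(t)|_\infty$ and the middle term of \eqref{eq:u}. At a
leaf, $\gamma_x\le C(\sqrt\theta+\theta)\le Cs\sqrt\theta$. So \eqref{eq:Jhi}
and \eqref{eq:Jlo} give $\|J_x\|_{L^2}\le CDse^{Cs}$, and the bound on $u$
follows after enlarging $C$. Finally, $y\in H^1$ by the equation.
\end{proof}

\subsection*{Step 5. Potentials and localization in time}

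\begin{proposition}\label{prop:lin}
Let $T_0=\min\{T,1,M^{-1/4}\}$, and let $a(t)$ be a measurable diagonal matrix
with entries bounded by $M/D^2$. For every $y^0$ there is $u$, supported on the
leaves, such that the solution of
\[
 y_t=\A y+ay+u,\qquad y(0)=y^0,
\]
satisfies $y(D^2T_0)=0$ and
$\|u\|+\max_t|y(t)|_\infty\le\exp(CT_0^{-3})|y^0|_\infty$.
\end{proposition}

\begin{proof}
Extend $a$ by zero to $\R$. We first remove a source up to a small error.

Let $f$ be supported in a compact interval $I$, and let $0<\tau\le1$ and
$\mu\ge\max\{1,M\}$. Put $\psi(t)=\mu\operatorname{dist}(t,I)/D^2$. Apply
Proposition~\ref{prop:inverse} with $s=(4C_0\mu)^{3/4}$, and write
$\mathcal Rg$ for the state that it associates with a source $g$. The diagonal
matrix $a+\psi'$ has entries bounded by $2\mu/D^2$. So
$g\mapsto(a+\psi')\mathcal Rg$ has norm at most $1/2$ for $\|\cdot\|_W$, and the
equation $g=f+(a+\psi')\mathcal Rg$ has a solution with $\|g\|_W\le2\|f\|$. The
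corresponding pair $(y^*,u^*)$ satisfies
\[
 y^*_t=\A y^*+(a+\psi')y^*+f+u^* .
\]
Let $\eta$ be the piecewise linear cutoff that equals $1$ within distance
$D^2\tau/2$ of $I$ and $0$ beyond distance $D^2\tau$. Put
\[
 \xi=\eta e^{-\psi}y^*,\qquad\tilde u=\eta e^{-\psi}u^*,\qquad
 \tilde f=-\eta'e^{-\psi}y^* .
\]
These functions are supported within distance $D^2\tau$ of $I$, and
\begin{equation}\label{eq:step}
 \xi_t=\A\xi+a\xi+f-\tilde f+\tilde u .
\end{equation}
On the support of $\eta'$ we have $\psi\ge\mu\tau/2$. So there is
$C_1=C_1(\Lambda)>0$ with
\begin{equation}\label{eq:stepbd}
 \|\tilde u\|+\sup_t|\xi(t)|_\infty\le De^{C_1\mu^{3/4}}\|f\|,\qquad
 \|\tilde f\|\le\tau^{-1}e^{C_1\mu^{3/4}-\mu\tau/2}\|f\| .
\end{equation}

We now iterate. Let $\bar y$ be the uncontrolled solution. Since $e^{t\A}$ is a
contraction for $|\cdot|_\infty$, we have
$|\bar y(t)|_\infty\le e^{MT_0}|y^0|_\infty$ on $[0,D^2T_0]$. Let
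$\tau_0=T_0/5$. Let $\chi$ decrease linearly from $1$ to $0$ on
$I_0=[2D^2\tau_0,3D^2\tau_0]$ and be constant on each side of $I_0$. The source
$f_0=-\chi'\bar y$ is supported in $I_0$, and
\[
 \|f_0\|\le D^{-1}\tau_0^{-1/2}e^{MT_0}|y^0|_\infty .
\]
Set
\[
 B=18(C_1+1),\qquad\tau_k=2^{-k}\tau_0,\qquad\mu_k=(B/\tau_k)^4,\qquad
 n_k=\mu_k^{3/4}=8^kn_0 .
\]
Then $\mu_k\ge\max\{1,M\}$, $\mu_k\tau_k=Bn_k$ and $\tau_k^{-1}\le e^{n_k}$.
Apply the construction to $f_k,I_k,\tau_k,\mu_k$. Call the results
$\xi_k,u_k,f_{k+1}$, and let $I_{k+1}$ be the closed $D^2\tau_k$-neighbourhood
of $I_k$. All these intervals lie in $[0,D^2T_0]$, because
$\sum_k\tau_k=2\tau_0$. By \eqref{eq:stepbd},
\[
 \|f_{k+1}\|\le e^{-8(C_1+1)n_k}\|f_k\|\le e^{-(C_1+1)n_{k+1}}\|f_0\| .
\]
It follows that $f_k\to0$ and
\[
 \sum_{k\ge0}\Big(\|u_k\|+\sup_t|\xi_k(t)|_\infty\Big)
 \le D\Big(e^{C_1n_0}+\sum_{k\ge1}e^{-n_k}\Big)\|f_0\|
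 \le\exp(CT_0^{-3})|y^0|_\infty .
\]
In the last step we used $MT_0\le T_0^{-3}$. The function $\sum_k\xi_k$ is
continuous on $\R$ and vanishes outside $[0,D^2T_0]$, hence also at both
endpoints. Summing \eqref{eq:step} shows that $y=\chi\bar y+\sum_k\xi_k$ and
$u=\sum_ku_k$ have the required properties.
\end{proof}

\subsection*{Step 6. The nonlinear system}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\A_\F$ be the diffusion matrix of the forest $\F$.
Proposition~\ref{prop:lin} applies to each of its trees. Its constant
$K_1=\exp(CT_0^{-3})$ is bounded by an expression of the form \eqref{eq:K}.

For $\nu>0$ define the diagonal matrix $a^\nu(y)$ with entries
\[
 a^\nu_x(y)=\frac{G_x(y)\,y_x}{D^2(y_x^2+\nu^2)} .
\]
These are continuous and bounded by $M/D^2$, and
$|a^\nu(y)y-G(y)/D^2|_\infty\le M\nu$. For $\xi\in C([0,D^2T_0];\R^X)$, let
$\Psi(\xi)$ be the set of all $y$ such that
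\[
 y_t=\A_\F y+a^\nu(\xi)y+u,\qquad y(0)=y^0,\qquad y(D^2T_0)=0,\qquad
 \|u\|+\max_t|y(t)|_\infty\le K_1|y^0|_\infty
\]
for some $u$ supported on the leaves. Each $\Psi(\xi)$ is nonempty and convex.
All these sets lie in one bounded subset of $H^1$, hence in one compact convex
set of continuous functions. The graph of $\Psi$ is closed, by weak compactness
of the controls. The Kakutani--Fan--Glicksberg theorem gives a fixed point
$y^\nu$. Letting $\nu\to0$ along a subsequence, we obtain a solution of
\[
 y_t=\A_\F y+G(y)/D^2+u
\]
with the same endpoint values and the same bounds. Since $G(0)=0$, we may extend
$y$ and $u$ by zero up to the time $D^2T$.

Finally set $v=u+(\A_\F-\A)y$. It is supported in $S$ by (i) and (ii), and $y$
solves \eqref{eq:sys}. This solution is unique because $G$ is locally Lipschitz.
As $T_0\le1$, we have $\|v_x\|_{L^2}\le K_1(1+2\Lambda Dd_x)|y^0|_\infty$.
\end{proof}

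\begin{proof}[Proof of Corollary~\ref{cor:N}]
Root the tree at the uncontrolled vertex of degree one, or anywhere if there is
none. Then $S$ is $N$-admissible with $d_x=0$. Use no control up to the time
$t=N^2T_0/2$. Let $\phi$ be the image under $e^{t\A}$ of the vector
$(|y_x^0|)_x$. Since $e^{t\A}$ preserves positivity,
$|y_x(t)|\le e^{MT_0}\phi_x$. The spectral theorem gives $|\phi|_2\le|y^0|_2$
and $\langle-\A\phi,\phi\rangle\le N|y^0|_2^2/(2t)$. Apply the Cauchy--Schwarz
inequality along a path from a minimum of $\phi$ to a maximum:
\[
 |\phi|_\infty\le|\phi|_2+\big(\Lambda N\langle-\A\phi,\phi\rangle\big)^{1/2}
 \le\big(1+\sqrt{\Lambda/T_0}\big)|y^0|_2 .
\]
So $|y(t)|_\infty\le\exp(CT_0^{-3})|y^0|_2$. Now apply Theorem~\ref{thm:main}
with $T/2$ in place of $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:super}]
Let $P_L$ truncate every coordinate to $[-L,L]$. The map $G\circ P_L$ satisfies
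\eqref{eq:G} with the constant $M\log^p(e+L)$. Theorem~\ref{thm:main} gives a
controlled trajectory for this map that is bounded by
\[
 R\exp\big\{C\big(1+T^{-3}+M^{3/4}\log^{3p/4}(e+L)\big)\big\}.
\]
As $3p/4<1$, this is at most $L$ for some $L=L(\Lambda,T,M,p,R)$. The truncation
is then inactive.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

On a tree with weights in $[\Lambda^{-1},\Lambda]$ and controls at the leaves,
a bound on the depth is all the geometric information needed. Exact consensus is
reached in time $D^2T$, against nonlinearities of size $D^{-2}$, at a bounded
cost per controlled agent. The same holds for any admissible control set, up to
the cost of cancelling the edges outside the forest. Three questions remain.
\begin{enumerate}
\item Our upper bound for the logarithm of the cost is of order
$T^{-3}+M^{3/4}$. For large $N$, Proposition~\ref{prop:scale} gives lower bounds
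of order $\sqrt M$ and $T^{-1}$; for the latter take $M=0$ and $M'=(6T)^{-2}$.
We do not know the optimal exponents over all trees. A smaller exponent of $M$
would enlarge the range of $p$ in Corollary~\ref{cor:super}.
\item Proposition~\ref{prop:geom} concerns networks made of long chains. For
networks with many short cycles, far fewer controls may suffice than
admissibility requires. Our argument would need a matrix version of
Lemma~\ref{lem:adm}(c).
\item The Fourier transform in time requires constant weights. We do not know
whether Theorem~\ref{thm:main} holds when they vary in time or depend on the
opinions.
\end{enumerate}

\end{document}
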